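# The Price of Null Constraints in Far-Field Downlink Beamforming: A Sharp Rank Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a uniform linear array with Toeplitz data, the semidefinite programming (SDP) relaxation of downlink beamforming is tight under any number of soft-shaping constraints. Huang and Palomar showed that two other solvable classes absorb individual semidefinite shaping constraints at no cost. This paper determines the cost of these constraints in the Toeplitz class. If they confine each beamformer to a subspace of codimension at most $d$, then $d+1$ beams per user attain the SDP bound. This is sharp for every $d$. With $r\le d$ beams, the worst-case relaxation gap is unbounded, and the minimum power is NP-hard to approximate within any factor $2^{\mathrm{poly}(K)}$, where $K$ is the number of antennas and the data are given in binary. For one beam, both conclusions hold with a single derivative null of the kind used in robust soft-shaping. When only derivative nulls are imposed, at most $d\ge1$ per user, the worst-case number of beams needed lies between $1+\lfloor\sqrt d\rfloor$ and $\lfloor2\sqrt d\rfloor$.**

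***Index Terms*—Derivative constraints, downlink beamforming, NP-hardness, rank-constrained solution, spectral factorization.**

## I. Introduction

A multiantenna base station must meet the signal-to-interference-plus-noise ratio (SINR) targets of its users while limiting the power radiated toward coexisting systems. Minimizing the transmit power under these requirements is a nonconvex problem, and much work has gone into finding classes for which its SDP relaxation is tight.

Huang and Palomar [1], extending [2], identified two such classes. One allows two soft-shaping constraints, and the other allows two groups of indefinite individual constraints. Both remain solvable under any number of individual *semidefinite* shaping constraints, which confine each beamformer to a subspace. A motivating example is the robust soft-shaping constraint [1, (9), (10)]. It bounds the interference in one direction and sets the derivative of the array response there to zero, a device that goes back to [3].

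A third solvable class comes from array geometry. For a uniform linear array (ULA) in the far field, the data matrices are Toeplitz, and spectral factorization yields a rank-one solution under any number of constraints [4], [5]. Nulls in steering directions preserve this property (see also [6]). Since the robust constraints of [1] are formulated for a ULA, it is natural to ask whether the limit of two soft-shaping constraints can be removed for such arrays. Does the Toeplitz class also absorb semidefinite shaping constraints?

We show that it does not, and we determine the exact price in the number $r$ of beams per user. Ranks above one are realized by space-time coding [1], [7]. Let $d$ bound the codimension of each user's subspace. For Toeplitz data, the contributions are as follows.

1. The relaxation is tight if $r\ge d+1$. If $1\le r\le d$, its worst-case gap is unbounded and the minimum power is NP-hard to approximate, even for one user and strictly feasible instances. The reduction uses binary-encoded data and closely spaced directions.
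2. For $r=1$, one derivative null suffices for both negative results. Thus the derivative-based robust constraint of [1] can destroy hidden convexity, although the sector constraint that it approximates cannot.
3. If all the nulls are derivative nulls, the worst-case number of beams is of order $\sqrt d$. We determine it within a factor of two for all $d\ge1$, and exactly for $d=1,2$.

Earlier rank bounds applicable to these problems count constraints. They guarantee rank two for up to 7 additional constraints and rank eight for up to 79 [7]; for Toeplitz data, counting also gives rank at most $\sqrt{2K-1}$. Our bounds depend on neither the number of Toeplitz constraints nor $K$.

The closest mathematical work is that of Blekherman, Sinn, Smith, and Velasco [8] on lengths of real sums of squares. The upper bound $d+1$, which is the easy part of this paper, is a Hermitian counterpart of their bound by containing scrolls. Our lower bound for derivative nulls borrows their idea of imposing zeros until no quadratic relation survives. Hardness of choosing among the roots of a spectrum appears in phase retrieval [9], and raising the rank of a hard instance is used for general SDPs in [10]. The main construction herein raises the rank by one at the cost of exactly one null, with all other constraints remaining Toeplitz.

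Section II formulates the problem. Section III gives the upper bound, and Section IV proves that it is sharp. Section V treats derivative nulls through the dual SDP. Sections VI and VII contain a summary and an example, and Section VIII concludes.

*Notation:* We write $j=\sqrt{-1}$ and $\boldsymbol A\bullet\boldsymbol B=\mathrm{tr}(\boldsymbol{AB})$. The $k$th largest eigenvalue is $\lambda_k(\cdot)$, taken as zero if $k$ exceeds the dimension. The space of complex polynomials of degree at most $n$ is $\mathcal P_n$. For a polynomial or rational function $f$, $\bar f$ is obtained by conjugating the coefficients. For a vector $p=(p^{(1)},\dots,p^{(r)})$ of functions of a real variable, $|p|^2=\sum_ip^{(i)}\bar p^{(i)}$. For a scalar or vector polynomial, $p_k$ is the coefficient of degree $k$ and $\|p\|_1=\sum_k\|p_k\|$.

## II. Problem Formulation

### A. System Model

We use the model of [1] with $K$-element ULAs at half-wavelength spacing. The steering vector $\boldsymbol h(\theta)$ has entries $e^{jk\pi\sin\theta}$, $0\le k<K$. Identify $\boldsymbol w\in\mathbb C^K$ with $w(z)=\sum_kw_kz^k$, so that

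$$\boldsymbol h(\theta)^H\boldsymbol w=w(z),\qquad z=e^{-j\pi\sin\theta}.$$

The *pattern* of $\boldsymbol X=\sum_i\boldsymbol w^{(i)}\boldsymbol w^{(i)H}$ is the function $\sum_i|w^{(i)}(z)|^2$ on the unit circle. If $\boldsymbol T$ is Hermitian Toeplitz, then $\boldsymbol T\bullet\boldsymbol X$ depends only on the pattern. Examples are the identity and all averages of the matrices $\boldsymbol h(\theta)\boldsymbol h(\theta)^H$.

### B. Null Constraints

By [1, Sec. III-A], the individual semidefinite shaping constraints of user $l$ amount to $\mathrm{Range}(\boldsymbol X_l)\subseteq V_l$ for a subspace $V_l$. Every subspace can occur. We say that the user has $d_l=\mathrm{codim}\,V_l$ *nulls*.

A *derivative null* at $\theta\in(-90^\circ,90^\circ)$ is the condition $(d\boldsymbol h(\theta)/d\theta)^H\boldsymbol w=0$ of [1, (9)]. Equivalently,

$$w'(z)=0\quad\text{at a given point with }|z|=1,\ z\ne-1.\tag{1}$$

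### C. Beamforming Problem and SDP Relaxation

With $r$ beams per user, the problem is

$$(\mathrm P_r)\ \begin{cases}\text{minimize}&\sum_{l=1}^L\boldsymbol I\bullet\boldsymbol X_l\\ \text{subject to}&\boldsymbol R_{mm}\bullet\boldsymbol X_m-\rho_m\sum_{l\ne m}\boldsymbol R_{ml}\bullet\boldsymbol X_l\ge\rho_m\sigma_m^2,\quad m\le L,\\ &\sum_l\boldsymbol S_{ml}\bullet\boldsymbol X_l\le\tau_m,\quad L<m\le M,\\ &\boldsymbol D_{il}\bullet\boldsymbol X_l=(\ge)\,0,\quad\forall i,l,\\ &\boldsymbol X_l\succeq\boldsymbol0,\ \ \mathrm{Range}(\boldsymbol X_l)\subseteq V_l,\ \ \mathrm{rank}(\boldsymbol X_l)\le r,\quad\forall l.\end{cases}$$

**Throughout, all $\boldsymbol R_{ml}$, $\boldsymbol S_{ml}$, and $\boldsymbol D_{il}$ are Hermitian Toeplitz.** Their number is unrestricted, and the $\boldsymbol D_{il}$ may be indefinite. Dropping the rank constraints gives the relaxation (SDR). We denote the optimal values by $v_r$ and $v_{\rm SDR}$.

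We use the following single-block case of [1, Th. 3.1].

*Lemma 2.1 [1]:* Suppose that $\boldsymbol X\succeq\boldsymbol0$ has range in $U$, and that the patterns of the elements of $U$ span a real space of dimension at most $D$. Then some $\boldsymbol X'\succeq\boldsymbol0$ with range in $U$ has the same pattern and satisfies $\mathrm{rank}^2(\boldsymbol X')\le D$.

### D. Transfer to the Real Line

For $\lambda>0$, the substitution

$$w(z)=(1+z)^{K-1}p(x),\qquad x=j\lambda\frac{1-z}{1+z}\tag{2}$$

is a linear bijection of $\mathcal P_{K-1}$. It identifies the unit circle without $-1$ with the real line. A pattern becomes $|p|^2$ times a fixed positive weight, and (1) becomes $p'(x)=\gamma p(x)$ at a real point, for some $\gamma\in\mathbb C$. In particular,

$$w(-1)=(2j\lambda)^{K-1}p_{K-1},\qquad w'(1)=2^{K-2}\big((K-1)p_0-j\lambda p_1\big).\tag{3}$$

## III. Rank Reduction From the Primal

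The minimum-phase spectral factor can be selected by an extremal property (see, e.g., [11]). The same principle applies in the presence of nulls. Let $\boldsymbol N=\mathrm{diag}(0,1,\dots,K-1)$.

*Theorem 3.1:* Suppose that (SDR) is feasible.

(i) It has an optimal solution with $\mathrm{rank}(\boldsymbol X_l)\le d_l+1$ for all $l$. Every minimizer of $\sum_l\boldsymbol N\bullet\boldsymbol X_l$ over its optimal set has this property.

(ii) Replace the objective by $\sum_l(\boldsymbol I+\eta\boldsymbol N)\bullet\boldsymbol X_l$, with $\eta>0$. Every feasible point within $\varepsilon$ of the new optimal value has power at most $(1+\eta K)v_{\rm SDR}+\varepsilon$ and satisfies $\lambda_{d_l+2}(\boldsymbol X_l)\le\varepsilon/\eta$.

*Proof:* See Appendix A. ■

The proof preserves each user's entire pattern. Hence constraints on the patterns, even infinitely many, cost no additional beam. This covers the exact sector constraint [1, (8)]. It also covers a derivative null placed on top of an ordinary null, as in [1, (56), (57)], since that pair says that the pattern vanishes to order four. The difficulty arises when the derivative is nulled but the response is not.

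## IV. Sharpness of the Rank Bound

A *template* is a triple $(n,V,P)$, where $V\subseteq\mathcal P_n$ is a subspace and $P\ne0$ is a real polynomial of degree at most $2n$ that is nonnegative on $\mathbb R$. All its data have rational real and imaginary parts. An *$r$-representation* is a vector $p\in V^r$ with $|p|^2=P$. The *error* of any $p\in V^r$ is $\||p|^2-P\|_1$.

In this section and its proofs, $B$ denotes a number $2^{s^c}$. Here $s\ge2$ is the size of the input under discussion, and $c$ is an absolute constant that may increase from one occurrence to the next. Degrees and the integer $e$ below count in unary.

### A. One More Beam for One More Null

*Lemma 4.1:* From a template $(n,V,P)$ and an integer $e\ge0$, one can construct in polynomial time a template $(n',V',P')$ with

$$n'=n+2ne+e(e+1),\qquad\mathrm{codim}\,V'=\mathrm{codim}\,V+e,$$

such that the following hold for every $r\ge0$.

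(i) If the first template has an $r$-representation, then the second has an $(r+e)$-representation.

(ii) If some $p\in(V')^{r+e}$ has error $\varepsilon\le1$, then some $q\in V^r$ has error at most $B\sqrt\varepsilon$.

*Proof:* See Appendix B. ■

Each new null states that one vector is the average of several others. The pattern forces all these vectors to have unit length, so they coincide. One null thereby enforces many equalities, enough to make one beam orthogonal to all the others.

### B. A Hard Template With One Null

*Lemma 4.2:* Let $a_1,\dots,a_n$ be distinct positive integers, and put

$$V=\{p\in\mathcal P_n:p'(0)=0\},\qquad P(x)=\prod_{i=1}^n(1+a_i^2x^2).$$

If $\sum_i\pm a_i=0$ for some choice of signs, then this template has a $1$-representation. Otherwise, every $p\in V$ has error at least $1/B$.

*Proof:* See Appendix C. ■

### C. From Templates to Beamforming Problems

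*Lemma 4.3:* From a template $(n,V,P)$ and an integer $\lambda\ge2(n+1)$, one can construct in polynomial time a single-user instance with $K=n+2$ antennas, a positive definite Toeplitz channel covariance, $2K-1$ line-of-sight soft-shaping constraints, and $\mathrm{codim}\,V$ nulls. It has the following properties, with $B$ independent of $\lambda$.

(i) Some feasible rank-one point satisfies the SINR and soft-shaping inequalities strictly.

(ii) If the template has an $r$-representation, then $v_r\le B\lambda^{2n}$.

(iii) If every $q\in V^r$ has error at least $\delta>0$, and $\lambda\ge B/\delta$, then $v_r\ge\delta^2\lambda^{2n+2}/B$.

(iv) For the template of Lemma 4.2, the null is a derivative null at broadside, which is one of the protected directions.

*Proof:* See Appendix D. ■

These lemmas give the main result.

*Theorem 4.4:* Fix $r\ge1$. Consider single-user instances with $r$ nulls, a positive definite Toeplitz covariance, and line-of-sight soft-shaping constraints, which are strictly feasible with one beam.

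(i) The ratio $v_r/v_{\rm SDR}$ is unbounded on these instances, already for $K=r^2+r+2$.

(ii) For every fixed positive integer $k$, it is NP-hard to approximate $v_r$ within the factor $2^{K^k}$ on these instances, with rational data given in binary.

For $r=1$, both statements hold when the null is a derivative null in a protected direction.

*Proof:* See Appendix E. ■

The array size in (i) has optimal order. Patterns lie in a space of dimension $2K-1$, so by Lemma 2.1 any gap at rank $r$ requires $2K-1\ge(r+1)^2$.

## V. Derivative Nulls From the Dual Perspective

One derivative null costs as much as one arbitrary null, but many derivative nulls cost much less than the same number of arbitrary ones. Let $r^\star(d)$ be the smallest $r$ such that $v_r=v_{\rm SDR}$ whenever (SDR) is feasible and each $V_l$ is defined by at most $d$ derivative nulls.

*Theorem 5.1:* For every $d\ge1$, $r^\star(d)\le\lfloor2\sqrt d\rfloor$.

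*Proof:* See Appendix F. ■

As in [1], the proof examines the null space of a dual solution. We show that the patterns of its elements span at most $4d$ dimensions, and then apply Lemma 2.1. The square-root order cannot be improved.

*Theorem 5.2:* For every $e\ge1$, there is a single-user instance with $K=2e(e+1)+1$, line-of-sight soft-shaping constraints, and $e^2$ derivative nulls in distinct directions, for which $(\mathrm P_{e+1})$ is feasible and $(\mathrm P_e)$ is infeasible. Consequently, $r^\star(d)\ge1+\lfloor\sqrt d\rfloor$.

*Proof:* See Appendix G. ■

## VI. Summary of Solvable Instances

Table I lists the worst-case number of beams per user needed to attain the SDP bound. Every row allows any number of users, antennas, and Toeplitz constraints.

**TABLE I. Beams Needed With Toeplitz Data**

| Nulls per user (at most) | Beams needed | Hardness with fewer beams | Reference |
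|---|---|---|---|
| None | $1$ | Not applicable | [4], [5] |
| $d\ge1$ arbitrary nulls | $d+1$ | NP-hard for every $1\le r\le d$ | Theorems 3.1, 4.4 |
| One or two derivative nulls | $2$ | NP-hard for $r=1$ | Theorems 4.4, 5.1 |
| $d\ge1$ derivative nulls | Between $1+\lfloor\sqrt d\rfloor$ and $\lfloor2\sqrt d\rfloor$ | NP-hard for $r=1$ | Theorems 4.4, 5.1, 5.2 |

## VII. Numerical Example

The loss already occurs with three antennas and three soft-shaping constraints, one more than [1] allows. Protect the directions $0$ and $\pm\theta_0$ with threshold $1$, and put a derivative null at $0$. Let $\phi=\pi\sin\theta_0\in(0,\pi/3)$. The single user requires $\boldsymbol w^H\boldsymbol R\boldsymbol w\ge3+2\varepsilon$, where

$$\boldsymbol R=\varepsilon\boldsymbol I+\sum_{\theta\in\{0,\pm\theta_0\}}\boldsymbol h(\theta)\boldsymbol h(\theta)^H,\qquad\varepsilon>0.$$

The soft-shaping constraints then force every feasible point of (SDR) to have power at least $2$.

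The derivative null means that $w(z)=a+b(z-1)^2$. At $z=e^{\pm j\phi}$ we have $(z-1)^2=-(2-2\cos\phi)z$. It follows that, up to a phase, exactly two such vectors meet all three soft-shaping constraints with equality. They have $a=1$ and $b\in\{0,b_0\}$, where $b_0=\cos\phi/(1-\cos\phi)$. Their powers are $1$ and

$$G=1+2b_0+6b_0^2>2.$$

A convex combination of their outer products has power $2$ and is feasible, so $v_{\rm SDR}=2$.

The second vector is itself feasible, so $2\le v_1\le G$. At a rank-one optimum, the total slack of the soft-shaping constraints is at most $\varepsilon(G-2)$. Every limit of such optima as $\varepsilon\to0$ therefore meets all three with equality and has power at least $2$. Hence $v_1\to G$.

For $\theta_0=1^\circ$, we get $b_0\approx664.5$, and the limiting gap $G/2$ is about **61 dB**. By Theorem 3.1, adding a second beam or removing the derivative null brings the power back to $2$.

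## VIII. Conclusion

Individual semidefinite shaping constraints, which are free in the classes of [1], cost exactly one beam per null in the worst case for Toeplitz data. The threshold $r=d+1$ separates a tight relaxation from NP-hardness of approximation. For derivative nulls, the number of beams needed has order $\sqrt d$.

The exact value of $r^\star(d)$ for $d\ge3$ remains open. Our reduction starts from Partition and uses exponentially fine data, so it does not establish strong NP-hardness or hardness for well-separated directions.

## Appendix

Appendices B–E use two elementary facts. First, by Cramer's rule, an injective linear map with a rational matrix of polynomial size has a left inverse of norm at most $B$. This applies to interpolation at distinct rational or Gaussian rational nodes of polynomial size, with the same bound for vector polynomials. Second,

$$\big\||p|^2-|q|^2\big\|_1\le(\|p\|_1+\|q\|_1)\,\|p-q\|_1.\tag{4}$$

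### A. Proof of Theorem 3.1

Let $\boldsymbol X\succeq\boldsymbol0$ have range in a subspace $V$ of codimension $d$, and suppose that $\sigma=\lambda_{d+2}(\boldsymbol X)>0$. The conditions $v(0)=0$ and $v(z)/z\in V$ amount to at most $d+1$ linear equations. Hence the span of $d+2$ leading eigenvectors contains a unit vector $v(z)=zu(z)$ with $u\in V$. Put

$$\boldsymbol X'=\boldsymbol X-\sigma\boldsymbol v\boldsymbol v^H+\sigma\boldsymbol u\boldsymbol u^H.$$

This matrix is positive semidefinite, has range in $V$, and has the same pattern as $\boldsymbol X$. Moreover, $\boldsymbol N\bullet\boldsymbol X'=\boldsymbol N\bullet\boldsymbol X-\sigma$.

Applied to any block, this exchange preserves feasibility and power. The optimal set of (SDR) is nonempty and compact, so (i) follows. In (ii), the exchange lowers the objective by $\eta\sigma$, so $\eta\sigma\le\varepsilon$. The power bound follows from $\boldsymbol0\preceq\boldsymbol N\preceq K\boldsymbol I$. ■

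### B. Proof of Lemma 4.1

*Construction.* For $i=1,\dots,e$ in turn, we choose pairwise disjoint sets $G_i$ of $2(n+i)$ integers, and weights $a_t\in\{1,j\}$ for $t\in G_i$. Put

$$f_i(x)=\sum_{t\in G_i}\frac{a_t}{x-t},\qquad F_i=\mathcal P_n+\mathrm{span}(f_1,\dots,f_{i-1}).$$

The space $F_i$ has real dimension $2(n+i)$. We require that

$$g\in F_i\ \text{ and }\ \Re(\bar a_tg(t))=0\ \ \forall t\in G_i\quad\Longrightarrow\quad g=0.\tag{5}$$

To achieve this, take a nonzero $g\in F_i$ with rational coordinates that satisfies the equations chosen so far for $G_i$. It has at most $n'$ zeros, and fewer than $n'$ integers have been used. So $g(t)\ne0$ for some unused $t\in\{0,\dots,2n'\}$. Add $t$ to $G_i$ and choose $a_t$ with $\Re(\bar a_tg(t))\ne0$. Each step lowers the real dimension of the solution space by one, which gives (5) in polynomial time.

Let $\omega(x)=\prod_t(x-t)$, taken over all chosen integers. Each $p\in\mathcal P_{n'}$ has a unique expansion

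$$\frac p\omega=c+\sum_t\frac{a_ty_t}{x-t},\qquad c\in\mathcal P_n.\tag{6}$$

Fix $t_i\in G_i$. Define $V'$ by $c\in V$ and the $e$ further independent equations

$$y_{t_i}=\frac1{|G_i|}\sum_{t\in G_i}y_t,\qquad i=1,\dots,e.\tag{7}$$

Finally, put $P'=\omega^2\big(P+\sum_i|f_i|^2\big)$.

*(i)* If $q$ represents $P$, then $\omega\cdot(q,f_1,\dots,f_e)$ represents $P'$.

*(ii)* Expand $p$ as in (6), now with $c\in V^{r+e}$ and $y_t\in\mathbb C^{r+e}$. Bounding $|p|^2$ at $n'+1$ integers and interpolating gives $\|p\|_1\le B$. At a chosen integer $t$,

$$|p|^2(t)=\omega'(t)^2\|y_t\|^2,\qquad P'(t)=\omega'(t)^2,$$

where $\omega'$ is the derivative of $\omega$. Hence $|\|y_t\|^2-1|\le B\varepsilon$. Writing $u_i=y_{t_i}$, we obtain from (7)

$$\sum_{t\in G_i}\|y_t-u_i\|^2=\sum_{t\in G_i}\|y_t\|^2-|G_i|\,\|u_i\|^2\le B\varepsilon.$$

Thus $\tilde p=\omega(c+\sum_iu_if_i)$ is within $B\sqrt\varepsilon$ of $p$. By (4), its error is at most $B\sqrt\varepsilon$. Expanding gives

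$$|\tilde p|^2-P'=\omega^2\Big(Q+\sum_{i=1}^e\big[\alpha_i|f_i|^2+\bar f_ig_i+f_i\bar g_i\big]\Big),\tag{8}$$

where

$$Q=|c|^2-P,\qquad\alpha_i=\|u_i\|^2-1,\qquad g_i=u_i^H\Big(c+\sum_{k<i}u_kf_k\Big)\in F_i.$$

Regard the right side of (8) as a real-linear function of an arbitrary real polynomial $Q$ of degree at most $2n$, numbers $\alpha_i\in\mathbb R$, and functions $g_i\in F_i$. This map is injective. Indeed, suppose that its value is zero. Only the $e$th bracket can have poles in $G_e$. Its double poles give $\alpha_e=0$, and its simple poles then give $g_e=0$ by (5). Descending in $i$ eliminates every bracket, and finally $Q$.

The map has a rational matrix of polynomial size. Therefore

$$\big\||c|^2-P\big\|_1,\qquad\big|\|u_i\|^2-1\big|,\qquad|u_i^Hu_k|\ \ (k<i),\qquad\|u_i^Hc\|_1$$

are all at most $B\sqrt\varepsilon$.

If $\varepsilon$ is below a suitable $1/B$, the Gram matrix of the $u_i$ is within $1/2$ of the identity in operator norm. Their span then has dimension $e$, and the projection of $c$ onto it has norm at most $B\sqrt\varepsilon$. Let $q$ be the projection of $c$ onto the orthogonal complement, written in an orthonormal basis. Then $q\in V^r$, and (4) bounds its error by $B\sqrt\varepsilon$. For larger $\varepsilon$, take $q=0$ and enlarge $B$. ■

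### C. Proof of Lemma 4.2

For $\sigma\in\{\pm1\}^n$, put $\pi_\sigma(x)=\prod_i(1+j\sigma_ia_ix)$. Then $|\pi_\sigma|^2=P$ and $\pi_\sigma'(0)=j\sum_i\sigma_ia_i$. This proves the first claim.

Now let $p\in V$ have error $\varepsilon\le1$. Since $P(j/a_i)=0$ and $|j/a_i|\le1$,

$$|p(j/a_i)|\,|p(-j/a_i)|=|(p\bar p)(j/a_i)|\le\varepsilon.$$

Choose $\sigma_i$ with $|p(j\sigma_i/a_i)|\le\sqrt\varepsilon$. The polynomial $p-p(0)\pi_\sigma$ vanishes at $0$ and has modulus at most $\sqrt\varepsilon$ at the $n$ distinct points $j\sigma_i/a_i$. By interpolation, its coefficients are at most $B\sqrt\varepsilon$. Its linear coefficient gives

$$|p(0)|\,\Big|\sum_i\sigma_ia_i\Big|\le B\sqrt\varepsilon.$$

We also have $|p(0)|^2\ge1-\varepsilon$. If no signed sum vanishes, then $\sqrt{1-\varepsilon}\le B\sqrt\varepsilon$, which proves the second claim. ■

### D. Proof of Lemma 4.3

*Construction.* Put $m=n+1$ and $\beta=m/\lambda\le1/2$. Confine the beams, in the coordinates (2), to

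$$V_\beta=(1-j\beta x)V\oplus\mathbb Cx^m\subseteq\mathcal P_m.$$

The sum is direct because $1-j\beta x$ does not divide $x^m$. Thus the codimension is unchanged.

Let $T$ consist of the first $2m+1$ nonnegative integers at which $P$ is positive. Impose

$$|p|^2(t)\le\tau_t:=(1+\beta^2t^2)P(t),\qquad t\in T,\tag{9}$$

$$\sum_{t\in T}|p|^2(t)+\mu\|p_m\|^2\ge\sum_{t\in T}\tau_t.\tag{10}$$

To define $\mu$, choose a rational $\kappa>0$ of polynomial size with $\kappa^2t^{2m}<P(t)$ on $T$. Then choose an integer $\mu\le B$ with $\mu\kappa^2>\sum_{t\in T}(1+t^2)P(t)$.

By (2), the inequalities (9) are line-of-sight soft-shaping constraints. By (2) and (3), inequality (10) is an SINR constraint whose covariance is a positive combination of $2m+2$ distinct matrices $\boldsymbol h(\theta)\boldsymbol h(\theta)^H$. This covariance is Toeplitz and positive definite. All data are rational.

*(i)* Take $p=\kappa x^m$.

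*(ii)* Let $q$ be an $r$-representation, so that $\|q\|_1\le B$. The vector $p=(1-j\beta x)q$ meets (9) with equality and satisfies (10). It corresponds to

$$w(z)=\big[(1+z)+m(1-z)\big]\sum_{k=0}^nq_k(j\lambda)^k(1-z)^k(1+z)^{n-k},$$

whose power is at most $B\lambda^{2n}$.

*(iii)* Let $p\in V_\beta^r$ be feasible, and put $\xi=\|p_m\|$. By (3) and Cauchy–Schwarz, its power is at least $(2\lambda)^{2m}\xi^2/(m+1)\ge\lambda^{2m}\xi^2$.

By (9), $\|p\|_1\le B$. By (9) and (10), $0\le\tau_t-|p|^2(t)\le\mu\xi^2$ on $T$. Interpolation and $\xi\le B$ give

$$\big\||p|^2-(1+\beta^2x^2)P\big\|_1\le B\xi.$$

Write $p=(1-j\beta x)q+bx^m$ with $q\in V^r$. Comparing coefficients of degree at most $n$ yields $\|q\|_1\le\|p\|_1+\beta\|q\|_1$ and $\|p-q\|_1\le\xi+\beta\|q\|_1$. In particular, $\|q\|_1\le B$, so (4) gives

$$\delta\le\big\||q|^2-P\big\|_1\le B(\xi+\beta).$$

For $\lambda\ge2mB/\delta$, it follows that $\xi\ge\delta/(2B)$. Enlarging $B$ proves (iii).

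*(iv)* Here $m\ge2$, and every element of $V_\beta$ satisfies $p_1=-j\beta p_0$. Since the codimension is one, this equation defines $V_\beta$. By (3), it is equivalent to $w'(1)=0$. Also $0\in T$, because $P(0)=1$. ■

### E. Proof of Theorem 4.4

*(i)* Apply Lemma 4.1 to $(0,\mathbb C,1)$ with $e=r$. The resulting template has degree $r(r+1)$, codimension $r$, and an $(r+1)$-representation. The empty vector has error $1$ for the original template. Hence Lemma 4.1(ii) shows that every vector with $r$ components has error at least some $\delta>0$ for the new one. Lemma 4.3 then gives

$$v_r/v_{\rm SDR}\ge v_r/v_{r+1}\ge\delta^2\lambda^2/B$$

for all large $\lambda$. For $r=1$ with a derivative null, use Lemma 4.2 with $(a_1,a_2)=(1,2)$ instead; or, to retain $K=4$, note that this template has $n=2$. It has no vanishing signed sum, while
$$P=1+5x^2+4x^4=\big|1+\tfrac52x^2\big|^2-\tfrac94x^4$$
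shows that its relaxed representation cannot be taken for granted. We therefore verify this case directly, as follows.

Take the example of Section VII with $K=4$, and add a soft-shaping constraint with threshold $\nu>0$ at $z=-1$. We describe the instance first for $\nu=0$, using (2) with $\lambda=1$. The beams are then

$$p=a(1-3jx)+bx^2.$$

For $0<t<1$, impose $|p|^2(x)\le1+9x^2$ at $x\in\{0,\pm t\}$. Up to a phase, equality at all three points means $a=1$, $\Im b=0$, and $(1+bt^2)^2=1$, so $b\in\{0,-2/t^2\}$. Let $G_0$ and $G_t$ be the corresponding powers. The first is constant, and $G_t\to\infty$ as $t\to0$. Fix $t$ with $G_t>2G_0$, and take as the SINR constraint

$$\sum_{x\in\{0,\pm t\}}|p|^2(x)+\varepsilon\,\mathrm{tr}\boldsymbol X\ge3+18t^2+2\varepsilon G_0.$$

Now set $\nu=\varepsilon>0$. A convex combination of the two solutions shows that $v_{\rm SDR}\le2G_0$. The second solution, scaled down slightly, is strictly feasible, and every feasible point has power at least $2G_0$. As $\varepsilon\to0$, every limit of rank-one optima vanishes at $z=-1$ and meets the other three constraints with equality. Hence $v_1\to G_t$, and the ratio is unbounded.

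*(ii)* Partition asks whether a signed sum of given positive integers $b_1,\dots,b_h$ vanishes, and it is NP-complete [12]. We may assume that the integers are distinct. Indeed, replace them by the $2h$ distinct numbers $Hb_i+i$ and $i$, where $H=h(h+1)+1$. A signed sum of the new numbers can vanish exactly when a signed sum of the old ones can.

Apply Lemma 4.2, and then Lemma 4.1 with $e=r-1$. The resulting template has codimension $r$; denote its degree by $n$. For a yes-instance it has an $r$-representation. For a no-instance, every vector with $r$ components has error at least $1/B$. By Lemma 4.3, there is a computable $B$ such that, for every integer $\lambda\ge B$,

$$v_r\le B\lambda^{2n}\ \text{ for yes-instances},\qquad v_r\ge\lambda^{2n+2}/B\ \text{ for no-instances}.$$

Neither $K$ nor $B$ depends on $\lambda$. Thus a $\lambda$ with polynomially many bits separates the two bounds by more than $2^{2K^k}$. For $r=1$, Lemma 4.3(iv) shows that the null is a derivative null in a protected direction. ■

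### F. Proof of Theorem 5.1

It suffices to reproduce the pattern of each block. By (2), we may consider

$$V=\{u\in\mathcal P_n:u'(x_k)=\gamma_ku(x_k),\ k=1,\dots,d\},$$

with $d\ge1$ distinct real points $x_k$ and $\gamma_k\in\mathbb C$. We show that every sum $P$ of terms $|u|^2$, $u\in V$, is a sum of at most $2\sqrt d$ such terms.

If $n<2d$, apply Lemma 2.1 with $D=2n+1$. So assume that $n\ge2d$. Sums with a bounded number of terms form a closed set, since a bound on $P$ bounds each term. We may therefore also assume that $P$ has a Gram matrix that is positive definite on $V$.

*Step 1: A dual solution.* Maximize $\sum_i|p^{(i)}(j)|^2$ over all representations of $P$. This is a strictly feasible SDP on $V$ with a compact feasible set, so its dual optimum is attained without a gap. Hence there is a real linear functional $\Lambda$ on real polynomials of degree at most $2n$ with

$$\Lambda(|u|^2)\ge|u(j)|^2,\qquad u\in V,\tag{11}$$

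and equality holds for the components of an optimal representation. Extend $\Lambda$ complex-linearly. These components then lie in

$$U=\{u\in V:\Lambda(u\bar v)=u(j)\bar v(-j)\ \ \forall v\in V\}.$$

By Lemma 2.1, it remains to show that the polynomials $|u|^2$, $u\in U$, span at most $4d$ real dimensions.

*Step 2: Making the dual form nonsingular.* Let $W\subseteq V$ consist of the multiples of $\prod_k(x-x_k)^2$ in $\mathcal P_n$. The form $\Lambda(u\bar v)$ is positive definite on $W$. Indeed, suppose that $0\ne u\in W$ and $\Lambda(|u|^2)=0$. Replacing every factor $x-j$ of $u$ by $x+j$ preserves both $|u|^2$ and membership in $W$. The result is nonzero at $j$, contradicting (11).

Add to $\Lambda$ a real multiple $s$ of the functional $Q\mapsto\sum_k\big(Q'(x_k)-2\Re(\gamma_k)Q(x_k)\big)$. Its Hermitian form is

$$\sum_k\Big[(u'-\gamma_ku)\,\bar v+u\,\overline{(v'-\gamma_kv)}\Big](x_k).$$

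This form vanishes on $V\times V$, so $U$ is unchanged. Its kernel in $\mathcal P_n$ is exactly $W$.

Split $\mathcal P_n$ into $W$ and its $\Lambda$-orthogonal complement. The modified form has matrix $\mathrm{diag}(\boldsymbol H_W,\boldsymbol H_0+s\boldsymbol J)$, with $\boldsymbol H_W\succ\boldsymbol0$ and $\boldsymbol J$ nonsingular. It is invertible for large $s$, and its inverse tends to $\mathrm{diag}(\boldsymbol H_W^{-1},\boldsymbol0)$. Evaluation at $j$ is nonzero on $W$. We may therefore fix $s$ so that the real Hankel matrix $\boldsymbol H=[\Lambda(x^{i+k})]_{i,k=0}^n$ is invertible and

$$C(x,y)=\sum_{i,k}(\boldsymbol H^{-1})_{ik}x^iy^k$$

satisfies $C(j,-j)>0$.

Lander's theorem [13], [14] states that the inverse of a nonsingular real Hankel matrix is a Bezoutian. That is, there is a real polynomial vector $A(x)$ with two components such that

$$C(x,y)=\frac{A(x)\wedge A(y)}{x-y},\tag{12}$$

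where $\wedge$ denotes the $2\times2$ determinant. The vector $A(y)$ never vanishes, since $C(\cdot,y)\ne0$. Since $C(j,-j)\ne0$, the vectors $\alpha=A(-j)$ and $\bar\alpha=A(j)$ form a basis of $\mathbb C^2$.

*Step 3: A formula for $u\in U$.* The definitions of $U$ and $V$ give numbers $b_k\in\mathbb C$ such that, for $f\in\mathcal P_n$,

$$\Lambda(uf)=\Phi(f):=u(j)f(-j)+\sum_kb_k\big(f'(x_k)-\bar\gamma_kf(x_k)\big).$$

Hence $u(x)=\Phi(C(x,\cdot))$. By (12), $u=A\wedge R$, where

$$R(x)=\frac{u(j)\alpha}{x+j}+\sum_kb_k\left[\frac{A(x_k)}{(x-x_k)^2}+\frac{A'(x_k)-\bar\gamma_kA(x_k)}{x-x_k}\right].$$

Let juxtaposition of vectors denote the symmetric tensor product, and put $Y=R\bar R$. This is a real rational function with values in the three-dimensional space $\mathrm{Sym}^2\mathbb R^2$. The polynomial $|u|^2=(A\wedge R)(A\wedge\bar R)$ is a fixed linear function of $Y$. Since $Y=O(x^{-2})$ at infinity, it is determined by its principal parts, and its residues sum to zero.

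*Step 4: Counting principal parts.* Near $x_k$, put $t=x-x_k$ and choose a real analytic vector $E$ with $A\wedge E=1$. Then

$$R=FA+uE,\qquad F=b_k(t^{-2}-\bar\gamma_kt^{-1})+O(1).$$

Since $\bar u=\bar u(x_k)(1+\bar\gamma_kt)+O(t^2)$, we obtain

$$F\bar u=b_k\bar u(x_k)t^{-2}+O(1),\qquad F\bar F=|b_k|^2\big(t^{-4}-2\Re(\gamma_k)t^{-3}\big)+O(t^{-2}).$$

The principal part of $Y$ at $x_k$ is therefore a real combination of the principal parts of four functions that do not depend on $u$:

$$\big(t^{-4}-2\Re(\gamma_k)t^{-3}\big)A^2,\qquad t^{-2}A^2,\qquad t^{-1}A^2,\qquad t^{-2}AE.$$

At $-j$, the function $Y$ has at most a simple pole. Writing $u(j)\bar R(-j)=c_1\alpha+c_2\bar\alpha$, its residue is $c_1\alpha^2+c_2\alpha\bar\alpha$. Moreover,

$$c_2\,(\alpha\wedge\bar\alpha)=u(j)\bar u(-j)=|u(j)|^2.$$

Since $\alpha\wedge\bar\alpha$ is nonzero and purely imaginary, $c_2$ is purely imaginary. The residue at $j$ is the conjugate, so these two poles contribute three real parameters. There are $4d+3$ parameters in total.

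Finally, the sum of the residues maps this parameter space onto $\mathrm{Sym}^2\mathbb R^2$. The poles $\pm j$ supply the plane $\{c_1\alpha^2+\bar c_1\bar\alpha^2\}$. The term $t^{-1}A^2$ at $x_1$ supplies $A(x_1)^2$, which lies outside that plane: writing $A(x_1)=c\alpha+\bar c\bar\alpha$ with $c\ne0$, its $\alpha\bar\alpha$ coefficient is $2|c|^2$. The vanishing of the residue sum thus imposes three independent conditions, leaving dimension at most $4d$. ■

### G. Proof of Theorem 5.2

Put $N=e(e+1)$ and $n=2N$. For monic complex polynomials $Q$ and $\Omega$ of degrees $e^2$ and $N$, define

$$U^+=\{w\in\mathcal P_n:\Omega\mid w,\ Q\mid w'\},\qquad U^-=\{w\in\mathcal P_n:\Omega\mid w,\ Q\mid zw'-nw\}.$$

Each space is defined by $N+e^2=n-e$ linear equations, whose coefficients are polynomials in the roots of $Q$ and $\Omega$. Consider the following property.

$(\ast)$ Both spaces have dimension $e+1$, and multiplication $U^+\otimes U^-\to\mathcal P_{2n}$ is injective.

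This property is Zariski open in the roots. Near a point where it holds, the equations are independent, the spaces have bases depending rationally on the roots, and injectivity is the nonvanishing of a minor.

*Step 1: One choice satisfying $(\ast)$.* We choose distinct nonzero points $z_1,\dots,z_e$ in turn. Put $f_0=g_0=1$. For $i\ge1$, put $f_i=(z-z_i)^{-2i}$, and let $g_i$ be the principal part of $z^nf_i$ at $z_i$.

Once $z_1,\dots,z_{i-1}$ are chosen, the $2i$ functions

$$g_0,\dots,g_{i-1},\quad z^nf_0,\dots,z^nf_{i-1}\tag{13}$$

are linearly independent. Each of the two lists is independent, as its poles show. Combinations of the first list are bounded at infinity. Nonzero combinations of the second are unbounded, because their common denominator has degree less than $n$. Choose $z_i$ where the Wronskian of (13) is nonzero.

Put $\omega=\prod_i(z-z_i)^{2i}$ and $Q=\prod_i(z-z_i)^{2i-1}$. By the Chinese remainder theorem, there is a monic $\Omega$ of degree $N$ with

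$$\Omega\,\omega/(z-z_i)^{2i}\equiv1\pmod{(z-z_i)^{2i}},\qquad i=1,\dots,e.$$

The condition $Q\mid w'$ says that $w$ is congruent to a constant modulo each $(z-z_i)^{2i}$. The condition $Q\mid zw'-nw$ says that it is congruent to a constant multiple of $z^n$. Expanding $w/(\Omega\omega)$ in partial fractions therefore gives

$$U^+=\Omega\omega\cdot\mathrm{span}(f_0,\dots,f_e),\qquad U^-=\Omega\omega\cdot\mathrm{span}(g_0,\dots,g_e).$$

Suppose that the products $f_ag_b$ satisfy a nontrivial linear relation, and let $i$ be the largest index occurring. Then $i\ge1$, and

$$cf_ig_i+f_ig+g_if$$

is regular at $z_i$ for some $(c,f,g)\ne0$ with $f\in\mathrm{span}(f_0,\dots,f_{i-1})$ and $g\in\mathrm{span}(g_0,\dots,g_{i-1})$. The pole of order $4i$ forces $c=0$. Since $g_i-z^nf_i$ is regular at $z_i$, the function $g+z^nf$ must vanish there to order $2i$. The choice of $z_i$ gives $f=g=0$, a contradiction. Thus $(\ast)$ holds.

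*Step 2: Moving the roots to the circle.* Tuples of distinct points of the unit circle other than $-1$ are Zariski dense. Hence $(\ast)$ also holds for some $Q$ and $\Omega$ whose roots form such a tuple. Fix these polynomials.

The map $w\mapsto w^\#=z^n\bar w(1/z)$ now takes $U^+$ onto $U^-$, and $|w|^2=z^{-n}ww^\#$ on the circle. By $(\ast)$, a Hermitian matrix with range in $U^+$ is determined by its pattern. Choose $\boldsymbol X_0\succeq\boldsymbol0$ with range $U^+$, so that its rank is $e+1$, and let $P_0$ be its pattern.

*Step 3: The instance.* Put derivative nulls at the roots of $Q$. Give the user covariance $\boldsymbol I$ and the SINR constraint $\mathrm{tr}\boldsymbol X\ge\mathrm{tr}\boldsymbol X_0$. At each $(2n+1)$th root of unity, require the pattern of $\boldsymbol X$ to be at most $P_0$. The matrix $\boldsymbol X_0$ is feasible.

The mean of a pattern over these roots of unity is the trace. Every feasible $\boldsymbol X$ therefore meets all $2n+1$ bounds with equality, so its pattern is $P_0$. Since $P_0$ vanishes at the roots of $\Omega$, the range of $\boldsymbol X$ lies in $U^+$. Hence $\boldsymbol X=\boldsymbol X_0$, and no point of rank at most $e$ is feasible. ■
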